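\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Strong Mixing and Predictive Ability Testing:\\ Independent Representations for Algebraic Statistics in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of forecast comparisons is usually derived from a limit theorem, and so needs moment conditions or regular variation. We analyze serial dependence without a limit theorem. Take a stationary, strongly mixing sequence of random vectors in which no linear combination has tight centered partial sums. We construct one iid sequence such that, after a deterministic affine normalization, any fixed number of long block sums have asymptotically the same joint law under the two sequences. The approximation is uniform over all sets defined by boundedly many polynomial inequalities of bounded degree, and it needs no moments, tail regularity or mixing rate. The normalization is linear if no projection of the sums is dominated by its drift. It can be dropped if the vector consists of a part obeying the root-$n$ central limit theorem and a part with no asymptotically normal projection. In that case studentized, superior predictive ability and Wald statistics built from the sums, and their subsampling $p$-values, behave as they do under the iid sequence, whether or not they converge.
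\end{abstract}

\section{Introduction}

Forecast comparisons in the tradition of \citet{DM}, \citet{White} and \citet{Hansen} are computed from sums of loss differentials, of their squares and of their cross-products. Their large-sample theory starts from a limit theorem for these sums. With finite variance this is the central limit theorem (CLT) of \citet{Ibr}. \citet{FMP} show that normal critical values can fail badly when the variance is infinite. They replace the CLT by a stable limit theorem, which requires regular variation of the process, an anti-clustering condition and a matching mixing rate, and they obtain critical values by subsampling.

Each of these theories covers one tail regime. The sums entering a single statistic may, however, have different tails. A combination of them may be much lighter-tailed than any one, and they need not have a limit law at all. This raises a question that comes before any choice of regime. Can strongly mixing data make a test statistic behave in a way that sums of independent vectors cannot? Where the answer is no, questions about tails and critical values can be settled under independent sampling.

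We give three results. \textit{First}, for every non-degenerate stationary, strongly mixing sequence in $\R^m$ we construct a single iid sequence whose block sums, affinely normalized, reproduce those of the data at all large sample sizes (Theorem \ref{thm:main}). The approximation is uniform over events described by boundedly many polynomial inequalities of bounded degree. It therefore passes to ratios, quadratic forms, matrix inverses and maxima, without tightness or continuity conditions.

\textit{Second}, we give conditions that remove the normalization. This matters for inference, since an unknown shift would change a hypothesis about the mean. The shift disappears when no projection of the sums is dominated by its drift. The whole normalization disappears for vectors made of a root-$n$ Gaussian part and a part with no asymptotically normal projection, however irregular or unequal the tails of the second part are.

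\textit{Third}, under these conditions the representation carries over to subsampling $p$-values (Theorem \ref{thm:sub}). Subsampling compares two sample sizes whose ratio diverges, so it is essential here that one law serves for all sample sizes. As an extension we show that, when drift does not dominate, the Wald statistic with a slowly growing number of batches behaves like Hotelling's statistic for an iid sample.

The closest earlier work concerns maxima. \citet{OB} introduced phantom distribution functions, that is, iid laws that reproduce the partial maxima of a stationary sequence. \citet{DJL} proved that they exist under strong mixing with continuous marginals. \citet{Jak} studied such asymptotic independent representations for sums as well, in connection with stable limits. It is classical that, under mild conditions on the normalization, limits of strongly mixing sums are stable and subsequential limits are infinitely divisible; see \citet[Chapter 18]{IL} and \citet{BJ}. \citet{Klo} decomposes mixing sums into asymptotically independent components. \citet{MMW} and \citet{FMP} obtain joint limits of sums and sums of squares under regular variation. They identify a limit, which we do not. Our theorem instead applies where no limit exists, and it controls nonlinear functions of several sums at once.

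Nonlinear events create two difficulties. Strong mixing controls only product events, and a heavy-tailed vector might concentrate near a curved surface. We treat the first with the cutting method behind the semialgebraic regularity lemma of \citet{FGLNP}. For the second we combine the antichain argument of \citet{Erd} with the scatter matrices of \citet{KT} and a decomposition of \citet{KP}; see \citet{FKS} for related inequalities for random signs. We also use accompanying Poisson laws, as in \citet{LC}. Joining local approximations across scales has a precedent in the theory of limit sets of subharmonic functions \citep{Aza}.

Section \ref{sec:theory} states the representation, Section \ref{sec:sub} treats subsampling, and Section \ref{sec:ext} lets the number of batches grow. All proofs are in the Appendix.

\subsection*{Notation}
Stationary means strictly stationary. For symmetric matrices, $\Gamma\preceq\Sigma$ means that $\Sigma-\Gamma$ is positive semidefinite. For positive definite $\Gamma$ we put $|y|_\Gamma=(y'\Gamma^{-1}y)^{1/2}$. In any Euclidean space, $\mathcal S_d$ is the class of Boolean combinations of at most $d$ sets $\{p>0\}$, where each $p$ is a polynomial of degree at most $d$. Sets that all belong to one $\mathcal S_d$ are said to have bounded complexity. For laws $\mu$ and $\tilde\mu$, or random vectors with these laws, we write
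\[
\rho_d(\mu,\tilde\mu)=\sup_{E\in\mathcal S_d}|\mu(E)-\tilde\mu(E)|.
\]
This distance does not increase under affine maps or convolution, and it is subadditive over independent components.

\section{Set-up and limit theory}\label{sec:theory}

\subsection{Set-up and examples}
Let $(X_t)_{t\in\mathbb Z}$ be stationary with values in $\R^m$. Put $S_n=\sum_{t=1}^nX_t$, and let $\mu_n$ be the law of $S_n$. Given lengths $k_1,\dots,k_q$, let $Y_1,\dots,Y_q$ be the sums of $X_t$ over consecutive blocks of these lengths.

We call $T_n=t_n(Y_1,\dots,Y_q)$ an \textit{algebraic statistic} if $t_n$ is real-valued and there are $q$, $d$ and $\delta>0$, not depending on $n$, with the following two properties. The blocks partition $\{1,\dots,n\}$ and have lengths at least $\delta n$, and $\{t_n\leqslant x\}\in\mathcal S_d$ for all $x$.

\begin{example}[Equal and superior predictive ability]
Let $\Delta_t$ be a loss differential and $X_t=(\Delta_t,\Delta_t^2)'$. The statistic $\sum\Delta_t/(\sum\Delta_t^2)^{1/2}$ of \citet{FMP} is algebraic with $q=1$. Appending $|\Delta_t|$ to $X_t$ gives their statistic for undefined means. With several competitors, stacking these vectors gives the maximum of the entrywise studentized sums, whose limit theory under unequal tail indices they leave open. Appending cross-products gives Wald statistics. \hfill$\blacklozenge$
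\end{example}

\begin{example}[Estimated parameters]
Fit two linear models by least squares on a first block and compare their squared errors on a second, as in the fixed estimation scheme. The estimates are rational functions of sums of cross-products. The sum and the sum of squares of the loss differentials are polynomials in the estimates and in sums of monomials of degree at most four. With $X_t$ listing these monomials, the studentized statistic is algebraic with $q=2$. \hfill$\blacklozenge$
\end{example}

\begin{example}[Batch means]
Let $X_t$ be a vector of loss differentials. Split the sample into $q$ blocks whose lengths differ by at most one, and put
\begin{equation}\label{eq:wald}
\mathcal W_{n,q}=S_n'\Big[\sum_{l=1}^q\Big(Y_l-\frac{k_l}{n}S_n\Big)\Big(Y_l-\frac{k_l}{n}S_n\Big)'\Big]^{-1}S_n,
\end{equation}
with $\mathcal W_{n,q}=0$ if the matrix is singular. This statistic is algebraic and invariant under invertible linear maps of $X_t$. For $m=1$ its signed root $T_{n,q}$ is a Diebold--Mariano statistic of the type studied by \citet{IM}. \hfill$\blacklozenge$
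\end{example}

In each example, the assumptions below refer to the whole stacked vector $X_t$.

\subsection{The independent representation}
Let $\alpha_k$ be the supremum of $|\Pb(E\cap F)-\Pb(E)\Pb(F)|$ over $E\in\sigma(X_t:t\leqslant0)$ and $F\in\sigma(X_t:t\geqslant k)$.

\begin{assumption}\label{a:mix}
We have $\alpha_k\to0$. There are no $w\neq0$ and $a\in\R$ for which $(w'S_n-na)_{n\geqslant1}$ is tight.
\end{assumption}

The second requirement excludes telescoping combinations such as $w'X_t=a+U_t-U_{t-1}$, whose adjacent block sums need not become independent. The next two assumptions serve only to simplify the normalization.

\begin{assumption}\label{a:null}
There are no vectors $w_n$ such that $w_n'S_n\to1$ in probability along a subsequence.
\end{assumption}

Assumption \ref{a:null} is a form of the null hypothesis that needs no moments. It holds if $\Pb(w'S_n>0)$ is bounded away from one, uniformly in $w$ and $n$. It also holds if invertible linear transforms of $S_n$ converge to a law that is not carried by a hyperplane. For loss differentials it thus covers the null hypothesis in both regimes of \citet{FMP}, provided that the limit is non-degenerate. A zero mean alone does not imply it.

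\begin{assumption}\label{a:tails}
After an invertible linear transformation, $X_t$ splits into subvectors $X_t^{(1)}$ and $X_t^{(2)}$, either of which may be absent, such that:
\begin{itemize}
\item[(i)] $n^{-1/2}(S_n^{(1)}-nv)\overset{d}{\to}\mathrm N(0,\Omega)$ for some vector $v$ and positive definite $\Omega$;
\item[(ii)] there are no vectors $w_n$ and numbers $x_n$ such that $w_n'S_n^{(2)}-x_n\overset{d}{\to}\mathrm N(0,1)$ along a subsequence.
\end{itemize}
\end{assumption}

Condition (ii) asks for neither a tail index nor a limit. By convergence of types, it holds if invertible affine transforms of $S_n^{(2)}$ converge to a law with no normal or constant one-dimensional projection. This is the case for $(\Delta_t,\Delta_t^2)'$ under the null hypothesis and the heavy-tail assumptions of \citet{FMP}, when the stable limit of $\sum\Delta_t$ is non-degenerate.

For an iid sequence $(Z_t)$, a star marks a quantity computed from $Z_t$ in place of $X_t$.

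\begin{theorem}\label{thm:main}
Let Assumption \ref{a:mix} hold.
\begin{itemize}
\item[(1)] There exist an iid sequence $(Z_t)$ in $\R^m$, invertible matrices $C_n$ and vectors $v_n$ such that, for all $d,q\geqslant1$ and $\delta\in(0,1)$, as $n\to\infty$,
\begin{equation}\label{eq:main}
\max_{\delta n\leqslant k_1,\dots,k_q\leqslant n}\rho_d\Big((Y_l)_{l\leqslant q},\ (C_nY_l^*+k_lv_n)_{l\leqslant q}\Big)\to0 .
\end{equation}
\item[(2)] If Assumption \ref{a:null} holds, they can be chosen with $v_n=0$.
\item[(3)] If Assumption \ref{a:tails} holds, they can be chosen with $v_n=0$ and $C_n=I$.
\end{itemize}
In each case $Z_t$ is infinitely divisible, and $C_n>0$ if $m=1$.
\end{theorem}

The law of $Z_t$ does not depend on $n$, $d$ or $q$. In general it is not the marginal law of $X_t$. Roughly, its jumps of a given size are the unusually large values of sums over blocks of a suitable length, so that one jump stands for a whole cluster of extremes. For the same reason, the representation of $(\Delta_t,\Delta_t^2)'$ need not have its second entry equal to the square of the first.

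The uniformity in \eqref{eq:main} rests on the following result. For $m=1$ it is the dissipation property of \citet{Bra}.

\begin{proposition}\label{prop:tube}
Under Assumption \ref{a:mix}, for all $d\geqslant1$ and $\lambda>0$,
\[
\sup_p\Pb\big(\dist(S_n,\{p=0\})\leqslant\lambda\big)\to0,\qquad n\to\infty,
\]
where $p$ ranges over the non-zero polynomials of degree at most $d$.
\end{proposition}

\subsection{Examples: Two restrictions that are needed}
The normalization cannot always be removed. Let $(\zeta_t)$ be a centered stationary Gaussian sequence with spectral density $\exp\{-\sum_{k\geqslant2}\cos(kx)/(k\log k)\}$. It is absolutely regular, hence strongly mixing \citep[Chapter IV]{IR}. The density is of order $1/\log(1/|x|)$ near zero, so the partial sums have variance of order $n/\log n$. No non-degenerate random walk concentrates on intervals of length $o(\sqrt n)$. Now let $X_t=(\xi_t+\zeta_t,\xi_t)'$, where $(\xi_t)$ is iid Cauchy and independent of $(\zeta_t)$. Assumption \ref{a:mix} holds and both entries are heavy-tailed, but their difference rules out $C_n=I$.

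Nor can $\rho_d$ be replaced by total variation in part (3). Let $X_t=2\epsilon_t+U_t-U_{t-1}$, with independent random signs $\epsilon_t$ and Bernoulli$(1/4)$ variables $U_t$. Assumptions \ref{a:mix} and \ref{a:tails} hold, and $\E e^{i\pi S_n}=1/4$ for every $n$. For a random walk the modulus of this expectation tends to zero or one.

\section{Critical value construction}\label{sec:sub}
Let $T_n$ be an algebraic statistic, and let $T_{i,b}$ be the statistic $T_b$ computed from $X_i,\dots,X_{i+b-1}$. Subsampling \citep{PRW} takes critical values from
\[
L_{n,b}(x)=\frac1{n-b+1}\sum_{i=1}^{n-b+1}\mathbf 1(T_{i,b}\leqslant x).
\]
The equal-tailed test of \citet{FMP} rejects when the $p$-value $L_{n,b}(T_n)$ is close to zero or one.

\begin{theorem}\label{thm:sub}
Let Assumption \ref{a:mix} hold and let $T_n$ be an algebraic statistic. Suppose either that Assumption \ref{a:tails} holds, or that Assumption \ref{a:null} holds and $T_n$ is invariant under invertible linear maps of $X_t$. Let $(Z_t)$ come from the corresponding part of Theorem \ref{thm:main}. Then
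\begin{equation}\label{eq:stat}
\sup_x|\Pb(T_n\leqslant x)-\Pb(T_n^*\leqslant x)|\to0 .
\end{equation}
Moreover, if $b_n\to\infty$ and $b_n=o(n)$, then for every continuous function $\phi$ on $[0,1]$,
\[
\E\phi\big(L_{n,b_n}(T_n)\big)-\E\phi\big(L^*_{n,b_n}(T_n^*)\big)\to0 .
\]
\end{theorem}

Under these assumptions, the $p$-value is asymptotically uniform for the data if and only if it is so for $(Z_t)$, with the same block lengths. If subsampling fails, it fails in the same way for sums of independent vectors.

\section{Extensions}\label{sec:ext}
We now let the number of batches in \eqref{eq:wald} grow. Up to the choice of divisor in the sample covariance, $\mathcal W^*_{n,n}$ is Hotelling's statistic and $T^*_{n,n}$ is Student's statistic for $Z_1,\dots,Z_n$.

\begin{proposition}\label{prop:hot}
Let Assumptions \ref{a:mix} and \ref{a:null} hold, and let $(Z_t)$ come from Theorem \ref{thm:main}(2). There is a sequence $\bar q_n\to\infty$, depending on the process, such that whenever $q_n\to\infty$ and $q_n\leqslant\bar q_n$,
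\[
\E\phi(\mathcal W_{n,q_n})-\E\phi(\mathcal W^*_{n,n})\to0
\]
for every continuous function $\phi$ on $[-\infty,\infty]$. For $m=1$ the same holds for $T_{n,q_n}$ and $T^*_{n,n}$.
\end{proposition}

Since $(Z_t)$ is one fixed sequence, necessity results for iid data become available.

\begin{corollary}\label{cor:dm}
In the setting of Proposition \ref{prop:hot}, let $m=1$. Then $T_{n,q_n}$ converges in distribution to a law not carried by $\{-1,1\}$ if and only if $S_n/a_n$ has a non-degenerate limit law for some $a_n>0$. The limit of $T_{n,q_n}$ is standard normal if and only if that of $S_n/a_n$ is a centered normal law.
\end{corollary}

\section{Conclusion}
For non-degenerate stationary sequences in any fixed dimension, strong mixing alone reduces algebraic functions of finitely many long block sums to an affinely normalized random walk. Under Assumption \ref{a:tails} the reduction needs no normalization and extends to subsampling. The results hold for each fixed process and give no rate. They do not cover kernel variance estimators with growing bandwidth, and they do not make a test valid when it is invalid under independence.

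\appendix
\section{Proof of Theorem \ref{thm:main}}

We first show that $(\mu_n)$ is asymptotically a convolution semigroup in every $\rho_d$. We then approximate it by one L\'evy process at each dyadic scale, and finally join these processes into one.

Put $g(x)=x^2/(1+x^2)$. The letter $C$ denotes a constant that may change from line to line. By the Tarski--Seidenberg theorem, a set defined from sets of bounded complexity by a fixed first-order formula, with arbitrary real parameters, has bounded complexity. This applies to neighborhoods of any radius. For a real random variable $U$, let $Q(U,\lambda)=\sup_x\Pb(x\leqslant U\leqslant x+\lambda)$. We use two standard inequalities \citep{Ess}:
\begin{equation}\label{eq:ess}
Q(U,1/\delta)\leqslant\frac C\delta\int_{-\delta}^\delta|\E e^{itU}|\,dt,\qquad
Q(U,\lambda)\leqslant C\Big(\int\min\{1,y^2/\lambda^2\}\,\nu(dy)\Big)^{-1/2}.
\end{equation}
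In the second, $U$ is infinitely divisible with L\'evy measure $\nu$.

\subsection{Geometric lemmas}

\begin{lemma}\label{lem:dec}
For all $a,b,d$ and $\varepsilon>0$ there is $\alpha>0$ with the following property. If $U\in\R^a$ and $V\in\R^b$ satisfy $|\Pb(U\in E,V\in F)-\Pb(U\in E)\Pb(V\in F)|\leqslant\alpha$ for all Borel sets $E,F$, then the law of $(U,V)$ is within $\varepsilon$ of the product of its marginals in $\rho_d$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:dec}:} Fix $E\in\mathcal S_d$ in $\R^{a+b}$, with sections $E_v\subset\R^a$. Say that $v$ crosses a set if $E_v$ meets the set without containing it. For any $N$ points $v$, the space $\R^a$ has a partition into cells that none of them crosses, where the number of cells is bounded in terms of $(N,a,d)$ and their complexity in terms of $(a,d)$ alone \citep{CEGS}.

As $I$ ranges over sets of this complexity, the sets $\{v:v\text{ crosses }I\}$ have bounded complexity and so form a Vapnik--Chervonenkis class. By the uniform law of large numbers for such classes, there are $N=N(a,b,d,\varepsilon)$ points that meet every such set of $V$-probability above $\varepsilon/2$. Take the partition for these points. It has at most $N'=N'(a,b,d,\varepsilon)$ cells, each crossed with probability at most $\varepsilon/2$. Thus $E$ lies between two disjoint unions of at most $N'$ product sets, whose product measures differ by at most $\varepsilon/2$. Take $\alpha=\varepsilon/(2N')$. \done

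For a finite measure $\nu$ on $\R^m$ put $\Psi(\Gamma)=\int yy'(1+|y|_\Gamma^2)^{-1}\nu(dy)$. This map is continuous and nondecreasing. Since $(w'y)^2\leqslant w'\Gamma w\,|y|_\Gamma^2$,
\begin{equation}\label{eq:dir}
\frac{w'\Psi(\Gamma)w}{w'\Gamma w}\leqslant\int\min\Big\{1,\frac{(w'y)^2}{w'\Gamma w}\Big\}\nu(dy).
\end{equation}
The next lemma is a version of the existence theorem of \citet{KT}.

\begin{lemma}\label{lem:scat}
Suppose that $t\nu(\R^m\setminus H)>m$ for every proper linear subspace $H$. Then $t\Psi(\Sigma)=\Sigma$ has a unique positive definite solution, called the scatter of $\nu$ at level $t$. It satisfies $t\int g(|y|_\Sigma)\,d\nu=m$, and $t\Psi(\Gamma)\succeq\Gamma$ implies $\Gamma\preceq\Sigma$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:scat}:} By dominated convergence, $t\Psi(xI)\preceq xI$ for large $x$. The iterates $\Gamma_k$ of $t\Psi$ started at $xI$ are positive definite and decrease to some $\Sigma$. Taking traces in $t\Psi(\Gamma_k)\preceq\Gamma_k$ gives $t\int g(|y|_{\Gamma_k})\,d\nu\leqslant m$. If $\Sigma$ were singular, then $|y|_{\Gamma_k}\to\infty$ off its range, contrary to the hypothesis. Hence $\Sigma$ is a solution, and the identity follows by taking traces.

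Now let $t\Psi(\Gamma)\succeq\Gamma$, and let $c$ be minimal with $\Gamma\preceq c\Sigma$. If $c>1$, then $\Gamma\preceq t\Psi(c\Sigma)\prec ct\Psi(\Sigma)=c\Sigma$, a contradiction. This also gives uniqueness. \done

\begin{lemma}\label{lem:LO}
There is $c=c(m)>0$ with the following property. If $U_1,\dots,U_N$ are iid in $\R^m$ and $Q(w'U_1,\lambda)\leqslant c$ for all unit vectors $w$, then every non-zero polynomial $p$ of degree at most $d$ satisfies
\[
\Pb\big(\dist(U_1+\dots+U_N,\{p=0\})\leqslant c\lambda\big)\leqslant C(m,d)N^{-1/2}.
\]
\end{lemma}
\textbf{Proof of Lemma \ref{lem:LO}:} Put $\gamma=(8m)^{-1/2}$ and $c=\gamma/10$. Let $Y$ be the difference of two independent copies of $U_1$, and let $\Sigma$ be the scatter of its law at level $2m$. From $\E g(|Y|_\Sigma)=1/2$ we get $\Pb(|Y|_\Sigma\leqslant2)\geqslant3/8>c$. The hypothesis then forces $\Sigma\succeq(\lambda/4)^2I$.

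Change coordinates so that $\Sigma=I$. It now suffices to treat distance $4c$. For unit $w$, the variable $(w'Y)^2/(1+|Y|^2)$ is at most one and has mean $1/(2m)$. Hence
\begin{equation}\label{eq:cone}
\Pb(Y\in\mathcal K_w\cup-\mathcal K_w)\geqslant\frac1{4m},\qquad\text{where }\mathcal K_w=\{y:w'y\geqslant\gamma(1+|y|)\}.
\end{equation}
The set $\mathcal K_w$ is closed under addition.

We use the following theorem of \citet{KP}. The members of a semialgebraic family of subsets of $\R^m$ can be split into a uniformly bounded number of semialgebraic pieces, within each of which any two points $x,y$ are joined by a piecewise smooth arc of length at most $M|x-y|$. Here $M$ depends only on $m$.

Every zero of $p$ lies in $\{r=0,\nabla r\neq0\}$ for some partial derivative $r$ of $p$, possibly $p$ itself. Split this set so that on each part $\nabla r/|\nabla r|$ is within $c/M$ of one unit vector $w$ from a finite net. Apply the theorem to the parts, with the coefficients of $p$ as parameters. The tangent of an arc in $\{r=0\}$ is orthogonal to $\nabla r$. Thus $\{p=0\}$ is covered by $C(m,d)$ pieces, on each of which $|w'(x-y)|\leqslant c|x-y|$ for some unit $w$. Two points within distance $4c$ of such a piece satisfy
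\[
|w'(x-y)|\leqslant8c+c(|x-y|+8c)<\gamma(1+|x-y|),
\]
so their difference is not in $\mathcal K_w$.

Generate each $U_i$ as a fair choice between two independent copies. Condition on all the pairs, and let $k$ be the number of pairs whose difference lies in $\pm\mathcal K_w$. Condition also on the choices in the other pairs. Order each of the $k$ pairs so that its difference is in $\mathcal K_w$. The choices that put the sum within $4c$ of the piece then form an antichain in $\{0,1\}^k$. By Sperner's theorem they have probability at most $(k+1)^{-1/2}$. Since $k$ is binomial, \eqref{eq:cone} gives $\E(k+1)^{-1/2}\leqslant(4m/N)^{1/2}$. Sum over the pieces. \done

\subsection{Consequences of strong mixing}
We insert gaps by means of the identity
\begin{equation}\label{eq:gap}
S_n=S_k+(S_{n+\ell}-S_{k+\ell})+\big[(S_{k+\ell}-S_k)-(S_{n+\ell}-S_n)\big],\qquad0\leqslant k\leqslant n.
\end{equation}
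The first two terms have laws $\mu_k$ and $\mu_{n-k}$ and are separated by $\ell$ observations. For fixed $\ell$ the bracket is tight, uniformly in $k$ and $n$.\medskip

\noindent\textbf{Proof of Proposition \ref{prop:tube}:} \textit{Hyperplanes.} Let $\varphi_n$ be the characteristic function of $S_n$. By \eqref{eq:gap},
\begin{equation}\label{eq:cf}
|\varphi_{k+l}(u)-\varphi_k(u)\varphi_l(u)|\leqslant\theta(|u|),\qquad\theta(\delta)=\inf_\ell\big\{16\alpha_\ell+2\E\min(2,\delta|S_\ell|)\big\},
\end{equation}
and $\theta(\delta)\downarrow0$ as $\delta\downarrow0$. Fix a unit vector $w$ and put $x(t)=\inf_n|\varphi_n(tw)|$. Then $x\leqslant x^2+\theta$. On the closed set $H=\{x\geqslant1/2\}$ this gives $x\geqslant1-2\theta$. Off $H$ it gives $x\leqslant2\theta$, and hence $\limsup_n|\varphi_n(tw)|\leqslant3\theta(|t|)$.

The function $t\mapsto(1-|\varphi_n(tw)|^2)^{1/2}$ is even and subadditive. So for small $\delta$, differences of points of $H\cap[-\delta,\delta]$ lie in $H$. Suppose that this set had positive measure. By Steinhaus's theorem $H$ would contain a neighborhood of zero, and $x(t)\to1$ as $t\to0$. Then $w'S_n-m_n$ would be tight, where $m_n$ is a median of $w'S_n$. By stationarity $m_{k+l}-m_k-m_l$ would be bounded, so $m_n=na+O(1)$ for some $a$. This contradicts Assumption \ref{a:mix}.

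Thus $\limsup_k\int_{-\delta}^\delta|\varphi_k(tw)|\,dt\leqslant6\delta\theta(\delta)$ for small $\delta$. Let unit vectors $w_n$ tend to $w$ along a subsequence. By \eqref{eq:cf}, $|\varphi_n(tw_n)|\leqslant|\varphi_k(tw_n)|+\theta(|t|)$ for $n\geqslant k$. Letting $n\to\infty$ and then $k\to\infty$ in \eqref{eq:ess} gives $\limsup Q(w_n'S_n,1/\delta)\leqslant C\theta(\delta)$. By compactness, $\sup_{|w|=1}Q(w'S_n,\lambda)\to0$ for every $\lambda$.

\textit{General polynomials.} Given $\varepsilon>0$, we make four choices in order. Take $N$ such that the bound in Lemma \ref{lem:LO} is below $\varepsilon$. Next take $\ell$ such that the sums over any $N+1$ blocks separated by gaps of length $\ell$ are within $\varepsilon$ of independence in $\rho_{d'}$, where $d'$ bounds the complexity of all neighborhoods of $\{p=0\}$. This is possible by Lemma \ref{lem:dec}, whatever the block lengths. Then take $\lambda'$ such that the total of $N$ gap sums has norm at most $\lambda'$ outside an event of probability $\varepsilon$. Finally take $k$ with $Q(w'S_k,(\lambda+\lambda')/c)\leqslant c$ for all unit $w$.

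For $n>N(k+\ell)$, use $N$ blocks of length $k$ and one block for the rest. Under independence we may condition on the last block and apply Lemma \ref{lem:LO}. The probability in the proposition is therefore at most $3\varepsilon$. \done

\begin{lemma}\label{lem:semi}
Under Assumption \ref{a:mix}, for all $d$ and $q$:
\begin{itemize}
\item[(a)] $\omega_d(n):=\sup_{N\geqslant n}\max_{0\leqslant k\leqslant N}\rho_d(\mu_N,\mu_k*\mu_{N-k})\to0$ as $n\to\infty$;
\item[(b)] $\rho_d\big((Y_1,\dots,Y_q),\mu_{k_1}\otimes\dots\otimes\mu_{k_q}\big)\to0$ as $\min_lk_l\to\infty$.
\end{itemize}
\end{lemma}
\textbf{Proof of Lemma \ref{lem:semi}:} Moving a point by at most $\lambda$ changes its membership of $E\in\mathcal S_d$ only if the point is within $\lambda$ of a zero of one of the non-zero polynomials defining $E$. By Proposition \ref{prop:tube}, the bracket in \eqref{eq:gap} is therefore negligible in $\rho_d$. Lemma \ref{lem:dec} with large $\ell$ now gives (a).

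For (b), let $\pi$ be the product law. Let $E^\lambda$ be obtained from $E$ by allowing each block variable to move by at most $\lambda$. Delete the last $\ell$ terms of each block, decouple by Lemma \ref{lem:dec}, and restore the terms. For suitable $\ell$ and $\lambda$ this gives $\Pb((Y_l)_{l\leqslant q}\in E)\leqslant\pi(E^{2\lambda})+\varepsilon$. Now enlarge $E$ to $E^{2\lambda}$ one block variable at a time. Conditioning on the other variables and applying Proposition \ref{prop:tube}, we see that each step adds probability $o(1)$, uniformly in $E$. Apply the resulting bound to $E$ and to its complement. \done

\subsection{Local approximation by L\'evy processes}
We identify a law $\mu$ with the operator $f\mapsto\int f(\cdot+y)\mu(dy)$, and write $\Theta_u$ for translation by $u$. A \textit{generator} is an operator
\[
Af=x'\nabla f+\tfrac12\tr(W\nabla^2f)+\int\big(f(\cdot+y)-f\big)\,\nu(dy),
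\]
with drift $x$, Gaussian covariance $W\succeq0$ and finite jump measure $\nu$. The law at time $t$ of its L\'evy process is $e^{tA}$. All these operators commute. Write $A[f]=Af(0)$.

Let $\mathcal F_d(\Gamma)$ consist of the $C^4$ functions $f$ with two properties. Their derivatives of orders $0,\dots,4$ are bounded by one with respect to the norm $|\cdot|_\Gamma$. They are also mixtures of indicators of sets in $\mathcal S_d$, under a signed measure of total variation at most one. Put
\[
\|A\|_\Gamma=\sup_{f\in\mathcal F_d(\Gamma)}|A[f]|.
\]
The index $d$ is suppressed, and every asymptotic statement about this seminorm is made for each fixed $d$.

The class $\mathcal F_d(\Gamma)$ is translation invariant and shrinks as $\Gamma$ grows. A product of two members is a bounded multiple of a member of $\mathcal F_{2d}(\Gamma)$. Any fixed semialgebraic function of $\Gamma^{-1/2}y$ with bounded continuous derivatives of orders $0,\dots,4$ is a bounded multiple of a member for some $d$, as one sees by integrating over its level sets. We have
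\begin{equation}\label{eq:basic}
\|\mu-\tilde\mu\|_\Gamma\leqslant\rho_d(\mu,\tilde\mu),\qquad\|e^{tA}-e^{tB}\|_\Gamma\leqslant t\|A-B\|_\Gamma ,
\end{equation}
the second because $e^{tA}-e^{tB}=\int_0^te^{sA}e^{(t-s)B}(A-B)\,ds$.

Conversely, let $\tau_d(\tilde\mu,\Gamma)$ be the supremum of the $\tilde\mu$-probability of lying within $\Gamma$-distance $2$ of $\{p=0\}$, over non-zero $p$ of degree at most $d$. Convolving the indicator of the unit neighborhood of a set with a smooth density on the unit ball gives
\begin{equation}\label{eq:smooth}
\rho_d(\mu,\tilde\mu)\leqslant C\|\mu-\tilde\mu\|_\Gamma+d\,\tau_d(\tilde\mu,\Gamma),
\end{equation}
where the seminorm has an index depending only on $d$ and $m$.

Choose integers $K_j\to\infty$, with $K_{j+1}-K_j\in\{0,1\}$, such that $K_j\omega_d(2^j)\to0$ for every $d$. Put $n_j=K_j2^j$, so that $2\leqslant n_{j+1}/n_j\to2$. From now on $j$ is large. The scatter matrices below exist because, by Proposition \ref{prop:tube}, the probabilities of hyperplanes tend to zero uniformly.

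Let $U,\tilde U$ be independent with law $\mu_{2^j}$, and let $\Sigma_j^0$ be the scatter of $U-\tilde U$ at level $\sqrt{K_j}$. Then $\Pb(|U-\tilde U|_{\Sigma_j^0}>1)\leqslant2m/\sqrt{K_j}$. Hence some translate $\mathcal E_j$ of the unit $\Sigma_j^0$-ball has $\Pb(U\notin\mathcal E_j)\leqslant2m/\sqrt{K_j}$. Define
\[
x_j=\E[U\mid U\in\mathcal E_j],\quad\xi_j=U-x_j,\quad D_jf=\E f(\cdot+\xi_j)-f,\quad A_j=2^{-j}(D_j+x_j'\nabla).
\]
Let $\nu_j$ be the jump measure of $A_j$, let $\Psi_j$ be the associated map, and put $h_j(\Gamma)=\int g(|y|_\Gamma)\,d\nu_j$.

\begin{lemma}\label{lem:local}
Suppose that $n_j\min\{h_j(\Gamma_j),h_{j+1}(\Gamma_j)\}=O(1)$. Then the same holds for the maximum, and for every $T>0$,
\[
n_j\|A_{j+1}-A_j\|_{\Gamma_j}\to0,\qquad\max_{k\leqslant Tn_j}\|\mu_k-e^{kA_j}\|_{\Gamma_j}\to0 .
\]
\end{lemma}
\textbf{Proof of Lemma \ref{lem:local}:} Use coordinates with $\Gamma_j=I$, and write $K=K_j$. Assume at first that the maximum is $O(1/n_j)$, so that $\E\min(1,|\xi_j|^2)=O(1/K)$.

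\textit{Size of $D_j$.} If $w'\Sigma_j^0w\geqslant1/4$ for a unit vector $w$, then \eqref{eq:dir} gives $K^{-1/2}\leqslant4\E\min(1,|U-\tilde U|^2)=O(1/K)$, which is impossible for large $j$. So $|\xi_j|\leqslant1$ on $\{U\in\mathcal E_j\}$. Since $\xi_j$ integrates to zero on this event, the Cauchy--Schwarz inequality gives $|\E[\xi_j\mathbf 1(|\xi_j|\leqslant1)]|=O(K^{-3/4})$. By Taylor's formula, $\|D_jf\|_\infty$ is at most $O(K^{-3/4})$ times the $C^2$ norm of $f$. Hence
\begin{equation}\label{eq:D}
\|D_j\|=O(K^{-3/4}),\qquad\|D_j^2\|=O(K^{-3/2}).
\end{equation}
The same bounds hold for $D_{j+1}$.

\textit{First limit.} Put $u=x_{j+1}-2x_j$. Lemma \ref{lem:semi}(a) gives
\[
\|\Theta_u(I+D_{j+1})-(I+D_j)^2\|=o(1/K).
\]
With \eqref{eq:D} this yields $\|\Theta_u-I\|=O(K^{-3/4})$. Testing on the functions $y_i/(1+y_i^2)^{1/2}$ gives $|u|=O(K^{-3/4})$. Expanding the products, we obtain $\|D_{j+1}+u'\nabla-2D_j\|=o(1/K)$. This operator equals $2^{j+1}(A_{j+1}-A_j)$, which proves the first limit.

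\textit{Removal of the extra assumption.} Suppose that along a subsequence the minimum is at most $T/n_j$ and the maximum exceeds $(T+1)/n_j$. Enlarge $\Gamma_j$ by a scalar factor until the maximum equals $(T+1)/n_j$. The minimum is still at most $T/n_j$. This contradicts the first limit, applied to the enlarged $\Gamma_j$ and tested on $g(|y|_{\Gamma_j})$.

\textit{Second limit.} Put $N=2^j$ and write $k=lN+r$ with $0\leqslant r<N$, so that $l\leqslant TK$. Then $\rho_d(\mu_k,\mu_N^{*l}*\mu_r)\leqslant l\omega_d(N)\to0$. By telescoping,
\[
\|\mu_N^{*l}-e^{lNA_j}\|\leqslant l\|I+D_j-e^{D_j}\|\leqslant l\|D_j^2\|\to0 .
\]
Also $\|e^{rA_j}-\Theta_{rx_j/N}\|\leqslant\|D_j\|\to0$. It remains to show that $S_r-rx_j/N\to0$ in probability, uniformly in $r\leqslant N$.

Fix a coordinate of this vector, with law $\pi_r$ and median $m_r$. The law $\pi_N$ tends to the point mass at zero. It is uniformly close in $\rho_1$ to $\pi_r*\pi_{N-r}$ and, for $r\leqslant N/2$, to $\pi_r*\pi_r*\pi_{N-2r}$. Convolution does not increase $Q$. So each $\pi_r$ concentrates at $m_r$, and
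\[
m_r+m_{N-r}=o(1),\qquad2m_r+m_{N-2r}=o(1)\quad(r\leqslant N/2),
\]
all uniformly in $r$. These relations give $\max_r|m_r|\leqslant\frac12\max_r|m_r|+o(1)$, as required. \done

Let $\Sigma_j$ be the scatter of $\nu_j$ at level $n_j$, and put $V_j=\Sigma_j/n_j$ and $|y|_j=|y|_{\Sigma_j}$. Since $n_jh_j(\Sigma_j)=m$, repeated use of Lemma \ref{lem:local} gives $n_jh_j(\Sigma_{j+r})=O(1)$ and
\begin{equation}\label{eq:cons}
n_j\|A_{j+1}-A_j\|_{\Sigma_{j+r}}\to0\qquad\text{for every }r\in\mathbb Z .
\end{equation}
We call a sequence of generators without Gaussian part \textit{consistent} if its scatter matrices at levels $n_j$ exist and \eqref{eq:cons} holds. By the triangle inequality, $A_{j+1}$ may then be replaced by $A_{j+r'}$ for any fixed $r'$.

For symmetric matrices write $R_j=o(V_j)$ if $\pm R_j\preceq\varepsilon_jV_j$ with $\varepsilon_j\to0$, and define $O(V_j)$ likewise. Every consistent sequence satisfies
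\begin{equation}\label{eq:psi}
\Psi_j(\Sigma_{j+r})=V_{j+r}+o(V_{j+r}),\qquad n_jh_j(\Sigma_{j+r})\to m2^{-r}.
\end{equation}
In particular $n_{j+1}\Psi_{j+1}(\Sigma_j)\succeq\Sigma_j$, so $\Sigma_{j+1}\succeq\Sigma_j$ by Lemma \ref{lem:scat}. Then $V_{j+1}\succeq\Psi_{j+1}(\Sigma_j)$, and hence
\begin{equation}\label{eq:mono}
V_{j+1}\succeq(1-o(1))V_j,\qquad\Sigma_{j+1}\succeq(2-o(1))\Sigma_j .
\end{equation}

For $k\geqslant\delta n_j$, write $e^{kA_j}$ as the law of a sum of $N$ iid terms, and use coordinates with $\Sigma_{j-r}=I$. By \eqref{eq:ess}, \eqref{eq:dir} and \eqref{eq:psi}, every unit projection of a term has $Q(\cdot,2/c)\leqslant C(N2^{-r}/\delta)^{1/2}$ for large $j$. Lemma \ref{lem:LO} therefore shows that
\begin{equation}\label{eq:tau}
\lim_{r\to\infty}\limsup_{j\to\infty}\sup_{k\geqslant\delta n_j}\tau_d(e^{kA_j},\Sigma_{j-r})=0 .
\end{equation}
Now let $B_j$ be any generators with $n_j\|B_j-A_j\|_{\Sigma_{j+r}}\to0$ for all $r\in\mathbb Z$; the choice $B_j=A_j$ is allowed. Compare both $\mu_k$ and $e^{kB_j}$ with $e^{kA_j}$, using \eqref{eq:basic}, \eqref{eq:smooth}, \eqref{eq:tau} and Lemma \ref{lem:local}. This gives
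\begin{equation}\label{eq:goal}
\max_{\delta n_j\leqslant k\leqslant n_{j+1}}\rho_d(\mu_k,e^{kB_j})\to0\qquad\text{for all }d\text{ and }\delta .
\end{equation}
By Lemma \ref{lem:semi}(b), the theorem follows once \eqref{eq:goal} holds with the $B_j$ generating affine images, of the stated form, of one L\'evy process. We then take $Z_t$ to be its unit increments and use index $j$ for $n_j\leqslant n<n_{j+1}$.

\subsection{Joining the local approximations}
Fix a nonincreasing, piecewise polynomial $C^4$ function $\chi$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. For a consistent sequence put $\chi_j(y)=\chi(|y|_j)$ and
\[
a_j=A_j[y\chi_j],\qquad W_j=\int yy'\chi_j\,d\nu_j,\qquad\Pi_j=(\chi_{j+1}-\chi_j)\nu_{j+1}.
\]
Then $W_j\preceq2V_j$ and $1-\chi_j\leqslant5g(|y|_j)$. By \eqref{eq:psi} and \eqref{eq:mono}, $\Pi_j$ is a positive measure of mass $O(1/n_j)$. Testing \eqref{eq:cons} on $y\chi_j$ and $yy'\chi_j$ gives
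\begin{equation}\label{eq:rec}
a_{j+1}=a_j+\int y\,d\Pi_j+e_j,\qquad W_{j+1}=W_j+\int yy'\,d\Pi_j+R_j,
\end{equation}
with $n_j|e_j|_j\to0$ and $R_j=o(V_j)$. The natural jump measure for one process is $\sum_j\Pi_j$, but the errors in \eqref{eq:rec} need not be summable. The next lemma says what a correction must achieve.

\begin{lemma}\label{lem:glue}
Let $(A_j)$ be consistent. For $j\geqslant J$, let $\Lambda_j$ be a positive measure on $\{|y|_{j+1}\leqslant1\}$ whose total variation distance from $\Pi_j$ is $o(1/n_j)$. Suppose that
\[
\int y\,d\Lambda_j=a_{j+1}-a_j,\qquad\Xi_j:=W_J+\sum_{J\leqslant l<j}\int yy'\,d\Lambda_l-W_j=o(V_j).
\]
Let $B$ have drift $a_J$, Gaussian covariance $W_J$ and jump measure $\sum_{j\geqslant J}\Lambda_j$. Then $n_j\|B-A_j\|_{\Sigma_{j+r}}\to0$ for every $r\in\mathbb Z$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:glue}:} The jump measure is finite because $\sum1/n_j<\infty$. Fix $r\geqslant0$, let $f\in\mathcal F_d(\Sigma_{j+r})$, and put $f_0=f-f(0)$. All estimates are uniform in $f$. For fixed $s$, consistency gives
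\[
\sum_{l=j}^{j+s-1}\int f_0\,d\Lambda_l=\sum_{l=j}^{j+s-1}A_{l+1}[(\chi_{l+1}-\chi_l)f_0]+o(1/n_j)=\int(\chi_{j+s}-\chi_j)f_0\,d\nu_j+o(1/n_j).
\]
The masses of $\sum_{l\geqslant j+s}\Lambda_l$ and $(1-\chi_{j+s})\nu_j$ are at most $C2^{-s}/n_j$ for large $j$. Letting $s\to\infty$, we get
\[
\sum_{l\geqslant j}\int f_0\,d\Lambda_l=\int(1-\chi_j)f_0\,d\nu_j+o(1/n_j).
\]

The remaining jumps of both generators lie in $\{|y|_j\leqslant1\}$. Expand $f$ to second order at zero. The first-order terms, including the drifts, both equal $a_j'\nabla f(0)$. The second-order terms differ by $\frac12\tr(\Xi_j\nabla^2f(0))=o(1/n_j)$. By \eqref{eq:mono}, the Taylor remainder on this ball is at most $C2^{-3r/2}|y|_j^2$, and $|y|_j^2$ integrates to $O(1/n_j)$ under both sets of remaining jumps. Hence
\[
\limsup_{j\to\infty}n_{j+r}\|B-A_j\|_{\Sigma_{j+r}}\leqslant C2^{-r/2}.
\]
By consistency we may replace $A_j$ by $A_{j+r}$. The left side then does not depend on $r$, so it is zero. One more use of consistency gives the claim for every shift. \done

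\subsection{Proof of part (3)}
Assume first that $X_t^{(1)}$ is absent. We claim that there is $\vartheta<1$ with
\begin{equation}\label{eq:grow}
V_l\preceq C\vartheta^{j-l}V_j\qquad\text{for all large }l\leqslant j .
\end{equation}
By \eqref{eq:mono}, this holds if $V_{j+r}\succeq(1+1/r)V_{j-r}$ for some $r\geqslant1$ and all large $j$. Suppose not. Then there are a subsequence of $j$, integers $r=r(j)\to\infty$ and vectors $w=w(j)$ with $w'V_{j+r}w<(1+1/r)w'V_{j-r}w$. Taking $j$ large for each $r$, we can arrange that \eqref{eq:psi} holds with relative error $o(1)$ for the shifts $\pm r$. By \eqref{eq:mono} we can also arrange, after scaling $w$, that $n_jw'V_{j\pm r}w\to1$. It follows that $w'\Sigma_{j-r}w\to0$, that $n_j\nu_j(|y|_{j+r}>1)\to0$, and that
\[
n_j\int(w'y)^2\Big[\frac1{1+|y|_{j+r}^2}-\frac1{1+|y|_{j-r}^2}\Big]d\nu_j\to0 .
\]
The bracket is nonnegative, and it is at least $3/10$ on $\{|y|_{j+r}\leqslant1,\ |y|_{j-r}\geqslant2\}$. On $\{|y|_{j-r}<2\}$ we have $|w'y|\leqslant2(w'\Sigma_{j-r}w)^{1/2}\to0$.

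Thus, up to time $n_j$, the projected jumps with $|y|_{j+r}\leqslant1$ satisfy Lindeberg's condition. Comparison with $n_jw'\Psi_j(\Sigma_{j\pm r})w$ shows that their variance lies between $1-o(1)$ and $2+o(1)$. Other jumps occur with vanishing probability. The projection of $e^{n_jA_j}$ on $w$ is therefore asymptotically normal. By \eqref{eq:goal} with $B_j=A_j$, so is $w'S_{n_j}$. This contradicts Assumption \ref{a:tails}(ii) and proves \eqref{eq:grow}.

Let $\Lambda_j$ be $\Pi_j$ plus an atom of mass $|e_j|_j$ at $e_j/|e_j|_j$, omitted if $e_j=0$. The atom has first moment $e_j$ and second moment $o(V_j)$. By \eqref{eq:rec} and \eqref{eq:grow}, $\Xi_j=\sum_{l<j}o(V_l)=o(V_j)$. Lemma \ref{lem:glue} gives \eqref{eq:goal} with $B_j=B$.

Now allow $X_t^{(1)}$ to be present. Write $y=(y_1,y_2)$, and let $A_j^{(1)},A_j^{(2)}$ be the marginals of $A_j$. Lemma \ref{lem:local} holds for $A_j^{(2)}$, as is seen by giving the first block of $\Gamma_j$ a very large scale. The preceding argument therefore yields a generator $B^{(2)}$ for the second subvector. For the rest of this subsection, $\Sigma_j$, $V_j$ and $|\cdot|_j$ refer to that subvector.

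Let $B^{(1)}$ generate Brownian motion with drift $v$ and covariance $\Omega$. By \eqref{eq:goal} and Assumption \ref{a:tails}(i), the standardized law $e^{n_jA_j^{(1)}}$ tends to $\mathrm N(0,\Omega)$. The convergence criterion for infinitely divisible laws \citep[Theorem 8.7]{Sato} gives convergence of the truncated drift and covariance, and $n_j\nu_j(|y_1|>\varepsilon\sqrt{n_j})\to0$ for every $\varepsilon>0$. Taylor's formula then yields $n_j\|A_j^{(1)}-B^{(1)}\|_{n_{j-r}I}\to0$ for fixed $r$.

Put $\Gamma=\operatorname{diag}(n_{j-r}I,\Sigma_{j-r})$. Integrating $f(y_1,y_2)-f(y_1,0)-f(0,y_2)+f(0,0)$ gives
\[
n_j\|A_j-A_j^{(1)}-A_j^{(2)}\|_\Gamma\leqslant C_r\,n_j\int\min(1,|y_1|/\sqrt{n_j})\min(1,|y_2|_{j-r})\,d\nu_j .
\]
Fix $s>r$. The region $|y_2|_{j-s}>1$ has mass $O(1/n_j)$, so it contributes $o(1)$. On its complement, the Cauchy--Schwarz inequality, \eqref{eq:psi} and \eqref{eq:grow} bound the contribution by $C_r\vartheta^{(s-r)/2}$. Letting $s\to\infty$, we get $n_j\|A_j-B\|_\Gamma\to0$ for $B=B^{(1)}+B^{(2)}$.

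Finally, \eqref{eq:tau} holds for $e^{kB}$ and $\Gamma$ by the same proof. Indeed, in coordinates with $\Gamma=I$, a unit vector has a component of length at least $2^{-1/2}$ in one of the two independent subvectors, and that subvector supplies the bound on $Q$. Hence \eqref{eq:smooth} gives \eqref{eq:goal} with $B_j=B$. \done

\subsection{Proof of parts (1) and (2)}
Without \eqref{eq:grow}, the errors $R_j$ can accumulate in directions where $V_j$ does not grow. We stretch these directions slightly.

\textit{The drift under Assumption \ref{a:null}.} In this case $n_j|a_j|_j=O(1)$. Otherwise, along a subsequence, choose integers $k\to\infty$ with $k/n_j\to0$ and $k|a_j|_j\to\infty$. Since $\|A_j-a_j'\nabla\|_{\Sigma_j}=O(1/n_j)$, Lemma \ref{lem:local} and \eqref{eq:basic} give $|S_k-ka_j|_j\to0$ in probability. Then $w=\Sigma_j^{-1}a_j/(k|a_j|_j^2)$ satisfies $w'S_k\to1$ in probability, a contradiction.

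\textit{The normalization.} Choose $\varepsilon_j\to0$ with $n_j|e_j|_j\leqslant\varepsilon_j$, $\pm R_j\preceq\varepsilon_jV_j$ and $V_j\preceq\exp(\varepsilon_j)V_{j+1}$. Divide the integers $j\geqslant J$ into consecutive windows $[i-s,i+s)$, and attach to each the number $\eta=8^{-s}$. Take $J$ and the first $s$ large. Let $s$ increase to infinity so slowly that $\sum\varepsilon_j\leqslant\eta^2$ in every window and that the sum of $\eta$ over all windows diverges.

In a given window, use coordinates in which $V_{i+s}=I$ and $V_{i-s}$ is diagonal. Its entries are at most $\exp(\eta^2)$. Let $P$ project on the coordinates where the entry exceeds $1-\sqrt\eta$, and put $M=I+\eta P$. Then
\begin{gather}
MV_{i+s}M'-V_{i-s}\succeq\eta P+\sqrt\eta\,(I-P),\label{eq:gain}\\
|Py|_{V_l}\leqslant2|y|_{V_{l'}}\qquad\text{for all }l,l'\in[i-s,i+s].\label{eq:P}
\end{gather}

Define matrices $G_j$ and vectors $\beta_j$ as follows. Start from $G_J=I$ and $\beta_J=0$, and change them only at window midpoints, where $G_{i+1}=G_iM$. For part (1) put $\beta_{i+1}=\beta_i-\eta G_iPa_i$. For part (2) keep $\beta_j=0$. If $L$ has generator $A_j$, let $\tilde A_j$ be the generator of $G_jL_t+\beta_jt$, and mark its associated quantities with a tilde. Thus $\tilde V_j=G_jV_jG_j'$, $\tilde W_j=G_jW_jG_j'$ and $\tilde a_j=G_ja_j+\beta_j$.

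When working in one window we undo the map $(G_i,\beta_i)$, so that we may take $G_i=I$ and $\beta_i=0$. Put $\kappa=\eta Pa_i+\beta_{i+1}$. It vanishes in part (1). In part (2), the drift bound and \eqref{eq:P} give $n_i|\kappa|_{i+r}=O(\eta)$ for fixed $r$.

\textit{The sequence $(\tilde A_j)$ is consistent.} By \eqref{eq:P}, $M$ changes each norm $|\cdot|_l$ in the window by a factor $1+O(\eta)$. In view of \eqref{eq:cons}, it suffices to compare $A_i$ with the generator $\hat A_i$ of $ML_t+\beta_{i+1}t$, where $L$ has generator $A_i$. It is enough to consider fixed $r\leqslant0$. Let $f\in\mathcal F_d(\Sigma_{i+r})$ and put $\Phi=f\circ M-f$. Then
\[
(\hat A_i-A_i)[f]=\kappa'\nabla f(0)+\int\big(\Phi(y)-\chi_i(y)\,y'\nabla\Phi(0)\big)\,d\nu_i .
\]
The first term is $o(1/n_i)$. On $\{|y|_{i+s}>1\}$ the integrand is bounded by two, and this set has mass $o(1/n_i)$ by \eqref{eq:psi}.

On $\{|y|_{i+s}\leqslant1\}$, \eqref{eq:P} gives $|Py|_{i+r}\leqslant C2^s$. So $\Phi$ and its first two derivatives are $O(\eta2^s)=o(1)$ there. Also $\chi_i(y)y'\nabla\Phi(0)=\eta\chi_i(y)(Py)'\nabla f(0)=O(\eta)$. Using Taylor's formula when $|y|_{i+r}\leqslant1/2$, we find that the integrand is $o(1)\,g(|y|_{i+r})$ on this ball. Thus $n_i\|\hat A_i-A_i\|_{\Sigma_{i+r}}\to0$.

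\textit{The measures $\Lambda_j$.} If $j$ is not a midpoint, let $\Lambda_j$ be $\tilde\Pi_j$ plus the atom that corrects the first moment, as in part (3). Then $\pm(\Xi_{j+1}-\Xi_j)\preceq2\varepsilon_j\tilde V_j$.

At a midpoint, start from the image $\Pi^\circ=(\tilde\chi_{i+1}-\chi_i\circ M^{-1})\tilde\nu_{i+1}$ of $\Pi_i$ under $M$. Since $|\chi_i\circ M^{-1}-\chi_i|\leqslant C\eta\,g(|y|_i)$, its total variation distance from $\tilde\Pi_i$ is $O(\eta/n_i)$. By \eqref{eq:rec},
\[
\tilde a_{i+1}=a_i+\int y\,d\Pi^\circ+z,\qquad\tilde W_{i+1}=MW_iM'+\int yy'\,d\Pi^\circ+MR_iM',
\]
where $z=\kappa+Me_i$ satisfies $n_i|z|_i=O(\eta)$.

Add an atom of mass $\sqrt\eta/n_i$ at $n_iz/\sqrt\eta$. Its first moment is $z$ and its second moment is $O(\eta^{3/2}V_i)$. Add also symmetric pairs of atoms on $\{|y|_i=1\}$ with second moment matrix $2\eta PW_iP'$, obtained by diagonalizing this matrix relative to $\Sigma_i$. By \eqref{eq:P} their total mass is $O(\eta/n_i)$. Call the result $\Lambda_i$. All conditions of Lemma \ref{lem:glue} now hold for $(\tilde A_j)$, except possibly $\Xi_j=o(\tilde V_j)$.

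\textit{The accumulated error.} In the coordinates of the window, $W_i$ and all $\tilde V_j$ in the window are bounded. Hence
\begin{align*}
\Xi_{i+s}-\Xi_{i-s}&=2\eta PW_iP-(MW_iM-W_i)+O(\eta^{3/2})\\
&=-\eta\big(PW_i(I-P)+(I-P)W_iP\big)+O(\eta^{3/2}).
\end{align*}
For every vector $x$,
\[
2\eta|Px|\,|(I-P)x|\leqslant\eta^{1/4}\big(\eta|Px|^2+\sqrt\eta\,|(I-P)x|^2\big).
\]
Together with \eqref{eq:gain}, this gives
\begin{equation}\label{eq:stolz}
\pm(\Xi_{i+s}-\Xi_{i-s})\preceq C\eta^{1/4}(\tilde V_{i+s}-\tilde V_{i-s}),\qquad\tilde V_{i+s}\succeq(1+\eta/2)\tilde V_{i-s}.
\end{equation}
These inequalities do not depend on the coordinates. Since $\s)um\eta=\infty$, the second shows that the smallest eigenvalue of $\tilde V_j$ tends to infinity along the window endpoints. Since $\eta\to0$, summing the first over the windows then gives $\Xi_j=o(\tilde V_j)$ at the endpoints. Inside a window, \eqref{eq:P} gives $\tilde V_l\preceq2\tilde V_j$ for $l\leqslant j$ and $\Xi_j-\Xi_{i-s}=O(\eta\tilde V_j)$. So $\Xi_j=o(\tilde V_j)$ for all $j$.

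Let $L$ be the L\'evy process that Lemma \ref{lem:glue} provides for $(\tilde A_j)$, and let $B_j$ generate $G_j^{-1}(L_t-\beta_jt)$. Then $n_j\|B_j-A_j\|_{\Sigma_{j+r}}\to0$ for all $r$, so \eqref{eq:goal} holds. This proves \eqref{eq:main} with $C_n=G_j^{-1}$ and $v_n=-G_j^{-1}\beta_j$ for $n_j\leqslant n<n_{j+1}$. In part (2) we have $v_n=0$, and for $m=1$ every $G_j$ is positive. \done

\section{Proofs for Sections \ref{sec:sub} and \ref{sec:ext}}

\textbf{Proof of Theorem \ref{thm:sub}:} Relation \eqref{eq:stat} is \eqref{eq:main} applied to the sets $\{t_n\leqslant x\}$. In the second case the matrix $C_n$ drops out by invariance.

Write $b=b_n$, and let $F_b$ and $F_b^*$ be the distribution functions of $T_b$ and $T_b^*$. The variable $L_{n,b}(x)$ has mean $F_b(x)$ and variance at most $4b/(n-b+1)+\alpha_b$. The same holds for left limits. Applying this at finitely many quantiles of $F_b$ and using monotonicity gives $\sup_x|L_{n,b}(x)-F_b(x)|\to0$ in probability. The starred version holds likewise. By \eqref{eq:stat} at sample size $b$,
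\[
L_{n,b}(T_n)=F_b^*(T_n)+o_\Pb(1),\qquad L^*_{n,b}(T_n^*)=F_b^*(T_n^*)+o_\Pb(1).
\]
A monotone map does not increase Kolmogorov distance, so \eqref{eq:stat} at sample size $n$ completes the proof. \done

\noindent\textbf{Proof of Proposition \ref{prop:hot}:} For each fixed $q$, the Kolmogorov distance between $\mathcal W_{n,q}$ and $\mathcal W^*_{n,q}$ tends to zero. For $m=1$ this also holds for the signed roots, because $C_n>0$. A diagonal choice gives $\bar q_n\to\infty$ such that the convergence is uniform over $q\leqslant\bar q_n$. It remains to compare $\mathcal W^*_{n,q_n}$ with $\mathcal W^*_{n,n}$.

By Proposition \ref{prop:tube} and \eqref{eq:main}, $Z_t$ is not carried by a hyperplane. The matrix $\hat\Sigma=\sum_t(Z_t-\bar Z_n)(Z_t-\bar Z_n)'$ is therefore invertible with probability tending to one. For a fixed unit vector $w$ put $z_t=w'\hat\Sigma^{-1/2}(Z_t-\bar Z_n)$. Then $\sum z_t=0$, $\sum z_t^2=1$ and $\kappa:=\sum z_t^4\leqslant1$.

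Given the unordered sample, the observations are allocated to the batches uniformly at random. Write $s\sim t$ if observations $s$ and $t$ share a batch. The sum of the squared batch sums of $z_t$ equals $1+\sum_{s\neq t}z_sz_t\mathbf 1(s\sim t)$. For distinct indices let $\pi_2$, $\pi_3$ and $\pi_4$ be the probabilities of $\{s\sim t\}$, $\{s\sim t\sim u\}$ and $\{s\sim t,\,u\sim v\}$. Each is at most $1/q$. The conditional second moment of the double sum is
\[
2\pi_2(1-\kappa)+4\pi_3(2\kappa-1)+\pi_4(3-6\kappa)\leqslant9/q .
\]
By polarization, the starred matrix in \eqref{eq:wald}, multiplied on both sides by $\hat\Sigma^{-1/2}$, tends to $I$ in probability as $q_n\to\infty$. Hence $\mathcal W^*_{n,q_n}=(1+o_\Pb(1))\mathcal W^*_{n,n}$, and the same holds for the signed roots. \done

\noindent\textbf{Proof of Corollary \ref{cor:dm}:} By \citet{CG}, Student's statistic for a non-degenerate iid sequence converges to a law not carried by $\{-1,1\}$ exactly under the following condition. The observations are attracted to a stable law, with mean zero if the index exceeds one, and with a Cauchy limit and Feller's centering condition if it equals one. This is the classical criterion for $S_n^*/a_n$ to have a non-degenerate limit for some $a_n>0$. By \citet{GGM}, the limit of Student's statistic is standard normal exactly when the observations have mean zero and are attracted to the normal law.

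By Theorem \ref{thm:main}(2), $S_n/(C_na_n)$ and $S_n^*/a_n$ have the same limit laws. By Proposition \ref{prop:hot}, so do $T_{n,q_n}$ and $T^*_{n,n}$. \done

\end{document}
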